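# Learning Read-once Linear Programs with Bounded Slack on Smooth Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call a system of linear inequalities $Az+b\le x$ *read-once* because each input $x_i$ occurs in exactly one inequality. We give an algorithm that learns, with $A$ and $b$ unknown, from random inputs labeled only by whether the system is solvable. It tolerates misclassification noise. It runs in polynomial time provided that solvable instances have solutions of polynomially bounded slack, and that the inputs are independent with densities whose values, reciprocals and Lipschitz constants are polynomially bounded. The class includes thresholds on shortest paths in arbitrary directed graphs, on assignment costs, and on min-sum networks of polynomial range with any depth and fan-out.

The same method learns the optimal value of a polynomially bounded read-once program on any distribution that has been perturbed by visible uniform noise of inverse-polynomial width. It follows that arbitrary Boolean formulas can be predicted on arbitrary distributions if they are evaluated in min-sum arithmetic with such noise at every gate. Under a cryptographic assumption, the first result fails if the densities may vanish or if MAX gates are allowed. Ordinary Boolean formulas that read each variable five times are not learnable by polynomial statistical query algorithms on the uniform distribution.

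**Keywords:** computational learning theory, PAC-learning, linear programs, read-once networks, product distributions, statistical queries

## 1. Introduction

This paper gives a statistical method for learning read-once computations whose structure is an arbitrary unknown network. The learner sees random inputs and one noisy output bit for each. It makes no queries and sees no intermediate values.

Schapire (1994) showed that probabilistic read-once formulas can be learned on any product distribution from a few low-order statistics. He asked how far such methods reach, and in particular whether they apply to formulas that are not read-once, to other distributions, or to quite different classes.

A read-once formula has two separate features: every variable enters at a single place, and the computation is a tree. Viewed as a network with a variable on each edge, it is series-parallel. We show that for linear optimization with smoothly distributed inputs, the tree is unnecessary.

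Specifically, we consider concepts of the form

$$f(x)=1 \iff Az+b\le x \text{ for some } z,$$

where the real matrix $A$ and the vector $b$ are unknown. For instance, $x$ may list the lengths of the edges of an unknown directed graph, and $f$ may say whether the distance between two terminals is at least an unknown threshold. The positive examples then fill a polyhedron that can have one facet for every path.

Our main result (Theorem 1) is a polynomial-time learning algorithm for these concepts, under two conditions. A solvable instance must have a solution of polynomially bounded slack, which is automatic for shortest paths and assignments. The inputs must be independent, with Lipschitz densities bounded above and away from zero. The hypothesis is a convex quadratic program, and we do not recover the network itself.

Our second result (Theorem 2) concerns the optimal value of such a program. Here the input distribution may be arbitrary, provided that small independent noise is added to every coordinate and shown to the learner. This has a consequence for formulas that are not read-once. Evaluate any Boolean formula with OR as minimum and AND as sum, and perturb each gate slightly. A learner who sees the perturbations, without knowing to which gates they belong, can predict the formula in polynomial time on every distribution. Without the perturbations this task is cryptographically hard (Kearns and Valiant, 1994).

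These theorems do not contain Schapire's, which allows Boolean inputs and hidden noise. Section 5 shows that some restriction is unavoidable once trees are abandoned. Under a cryptographic assumption, Theorem 1 fails if the densities may vanish, or if the network may use MAX gates as well as MIN gates. In the original Boolean setting, statistical methods already fail for formulas that read each variable five times.

Read-once structures more general than trees have been learned with queries. Examples are the $\mu$-branching programs of Raghavan and Wilkins (1993) and the read-once determinants of Aravind et al. (2026). Angluin et al. (2009) learn circuits by injecting chosen values into their wires. Jabbari et al. (2016) learn unknown linear programs when the optimal solutions themselves are observed.

For random labeled examples, the closest results concern general convex sets under the Gaussian distribution. For fixed accuracy, Klivans, O'Donnell and Servedio (2008) learn an intersection of $k$ halfspaces in time $n^{O(\log k)}$, and any convex set in time $n^{O(\sqrt n)}$. Vempala (2010) finds the span of the facet normals and then learns inside it, in time superpolynomial in its dimension. In our setting $k$ may be exponential and that dimension linear in $n$. We know of no earlier polynomial-time algorithm even for the shortest-path example.

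Our method rests on the fact that every facet of the target contains the affine space $\{Az+b\}$. Any weighted average of facet equations is therefore an equation of that space, and such averages can be estimated by integration by parts. The difficulty is to choose weights that reveal all the equations that matter. We use the solutions that the current hypothesis proposes. If the hypothesis accepts too much, these solutions violate the true facets on average, and a new equation appears.

Several ingredients have precedents. Averaged derivatives are used by Härdle and Stoker (1989), and adaptively by Hristache et al. (2001), to find low-dimensional structure in regression. Berthet et al. (2020) use the fact that the gradient of a perturbed optimal value is an average of optimal solutions. Our bound on the number of rounds is a determinant argument like that of Awerbuch and Kleinberg (2008). Lemma 3 is a variant of the conductance bound of Ding and Mossel (2014) for monotone sets.

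## 2. Preliminaries

Inequalities between vectors are coordinatewise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean or operator norm. A set $G\subseteq\mathbb R^n$ is an *up-set* if $x\in G$ and $x'\ge x$ imply $x'\in G$.

A *read-once linear system* is a pair $A\in\mathbb R^{n\times m}$, $b\in\mathbb R^n$, with $m$ arbitrary. We write

$$V=\{Az+b:z\in\mathbb R^m\},\qquad K=\{x\in\mathbb R^n: v\le x\text{ for some }v\in V\}.$$

The target concept $f$ is the indicator of $K$ on $[0,1]^n$. The system has *slack at most* $\kappa\ge1$ if for every $x\in K\cap[0,1]^n$ some $v\in V$ satisfies $0\le x-v\le\kappa\mathbf 1$.

Our main example is a *min-sum network*. It has gates $1,\dots,r$, and the variables are partitioned into nonempty sets $E_1,\dots,E_r$. Gate $g$ computes

$$T_g(x)=\min_{i\in E_g}\Big(x_i+\lambda_{i0}+\sum_{1\le j<g}\lambda_{ij}T_j(x)\Big),\tag{1}$$

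where $\lambda_{ij}\ge0$ for $j\ge1$. We call the expression in parentheses a *branch*. Each branch has its own variable, but a gate may feed any number of branches. The network has *range* $H\ge1$ if every branch takes values in $[-H,H]$ on $[0,1]^n$.

Consider the inequalities

$$z_g-\lambda_{i0}-\sum_{j<g}\lambda_{ij}z_j\le x_i\qquad(1\le g\le r,\ i\in E_g).\tag{2}$$

By induction on $g$, every solution has $z_g\le T_g(x)$, and $z_g=T_g(x)$ is a solution. So if we fix $z_r=\theta\in[-H,H]$, the system is solvable exactly when $T_r(x)\ge\theta$, and its slack is at most $2H$.

A product distribution on $[0,1]^n$ with density $\rho(x)=\prod_i\rho_i(x_i)$ is *$B$-smooth* if each $\rho_i$ is $B$-Lipschitz and satisfies $1/B\le\rho_i\le B$ on $[0,1]$. The unit cube is only a normalization. An increasing affine change of a variable preserves the class and rescales one slack. Distributions such as independent Gaussians are handled by discarding the examples outside a box of probability $1-\epsilon/2$ and rescaling that box.

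An example is a pair $(x,y)$ with $x$ drawn from $\rho$. The label $y$ is $f(x)$, flipped with probability $\eta_{f(x)}$. We assume $\eta_0,\eta_1\le(1-\beta)/2$ for some $\beta>0$. Thus

$$p(x)=\Pr[y=1\mid x]=\eta_0+\beta'f(x),\qquad \beta'=1-\eta_0-\eta_1\ge\beta.$$

The learner is given $n,\kappa,B,\beta$ and $\epsilon,\delta\in(0,1)$. As in Valiant (1984), it must find, with probability at least $1-\delta$, a hypothesis that disagrees with $f$ with probability at most $\epsilon$.

We use the fact that a convex quadratic function can be minimized under linear inequalities in polynomial time (Kozlov, Tarasov and Khachiyan, 1979). All our tolerances are inverse polynomials, and we ignore the rounding of real numbers.

## 3. The learning algorithm

The algorithm has three stages. Stage I estimates the input density, which lets us simulate uniform sampling from small cubes. Stage II builds an ellipsoid around the relevant part of $V$, and from it a set $U$ containing all positive instances. Stage III chooses between $U$ and the empty set.

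Throughout this section, let

$$\epsilon_0=\frac{\beta\epsilon}{2},\qquad s=\frac{\epsilon_0}{8nB^2},\qquad\gamma=\frac{\beta s^2\epsilon_0^2}{25B}.$$

### 3.1. Some preliminary facts

The set $K$ is a polyhedron with nonempty interior. Let $dS$ be surface measure on its boundary $\partial K$. Let $\nu(x)$ be the inward unit normal, which is defined in the relative interior of each facet.

**Lemma 1** *Wherever $\nu(x)$ is defined, $\nu(x)\ge0$, and $\nu(x)\cdot(v-x)=0$ for all $v\in V$.*

**Proof:** The linear function $x'\mapsto\nu(x)\cdot x'$ attains its minimum over $K=V+\mathbb R^n_{\ge0}$ at $x$. Since it is bounded below on $K$, it has nonnegative coefficients and is constant on $V$. Its minimum is then that constant. ∎

We will average these equations over small cubes. For $u\in[0,1]^n$, let

$$k(u)=\prod_{i=1}^n\min\{1,\,4nu_i,\,4n(1-u_i)\},$$

and let $k$ be zero elsewhere. This function is Lipschitz, with $|\partial k/\partial u_i|\le4n$, and it vanishes on the boundary of the cube. By direct integration and symmetry,

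$$\bar k=\int k(u)\,du=\Big(1-\frac1{4n}\Big)^n\ge\frac34,\qquad\int k(u)\,u\,du=\frac{\bar k}2\mathbf 1.\tag{3}$$

A *corner* is a point $a\in[0,1-s]^n$. Writing $x=a+su$, define the vector

$$\Psi(a,u)=\big(-\nabla k(u),\ \nabla k(u)\cdot x+nsk(u)\big)\in\mathbb R^{n+1}.$$

It has norm $O(n^2)$, and for every $v\in\mathbb R^n$,

$$\Psi(a,u)\cdot(v,1)=-\operatorname{div}_u\big(k(u)(v-x)\big).\tag{4}$$

Our basic statistic is

$$\zeta(a)=\int_{[0,1]^n}p(a+su)\,\Psi(a,u)\,du.$$

**Lemma 2** *Let $a$ be a corner.*

1. *If $v\in V$, then $\zeta(a)\cdot(v,1)=0$.*
2. *If $v\le a$, then, with $u=(x-a)/s$,*
$$\zeta(a)\cdot(v,1)\le-\beta s^{2-n}\int_{\partial K}k(u)\;\nu(x)\cdot u\;dS(x).$$

**Proof:** Apply the divergence theorem to (4). The constant $\eta_0$ contributes nothing, because $k$ vanishes on the boundary of the cube. The term $\beta'f$ gives

$$\zeta(a)\cdot(v,1)=\beta's^{1-n}\int_{\partial K}k(u)\;\nu(x)\cdot(v-x)\,dS(x).$$

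Part 1 now follows from Lemma 1. If $v\le a$, then $v-x\le-su$. Part 2 follows since $\nu\ge0$, $\beta'\ge\beta$, and $u\ge0$ wherever $k(u)\ne0$. ∎

So a proposed solution $v\le a$ is exposed as false whenever the boundary of $K$ passes just above $a$. The next lemma shows that an up-set which accepts too much must contain a substantial part of that boundary. Its proof follows the usual proof of Harris's (1960) inequality. Let $Q=[s,1-s]^n$.

**Lemma 3** *For every closed up-set $G$,*

$$\int_{\partial K\cap G\cap Q}\rho\,\|\nu\|_1\,dS\ \ge\ \frac1B\,\Pr[(G\setminus K)\cap Q]\cdot\Pr[K\cap Q].$$

**Proof:** Write $\Pr'$ and $\mathbf E'$ for the input distribution conditioned on $Q$, which is again a product distribution. Let $\phi$ and $\psi$ be the indicators of $G\setminus K$ and of $K$. Let $\phi_i$ and $\psi_i$ be their conditional expectations given $x_1,\dots,x_i$, of which we display only the last argument. If $t$ and $t'$ are independent copies of $x_i$, orthogonality of martingale differences gives

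$$-{\Pr}'[G\setminus K]\,{\Pr}'[K]=\operatorname{Cov}'(\phi,\psi)=\sum_i\mathbf E'\big[1_{t<t'}\,(\phi_i(t')-\phi_i(t))\,(\psi_i(t')-\psi_i(t))\big].$$

For $t<t'$ the last factor lies in $[0,1]$, because $K$ is an up-set. Hence the $i$th term is at least $-q_i$, where $q_i$ is the probability that $t<t'$ and that raising $x_i$ from $t$ to $t'$ changes $\phi$ from 1 to 0. Thus $\sum_iq_i\ge{\Pr}'[G\setminus K]\,{\Pr}'[K]$.

In the event counted by $q_i$, the raised point is still in $G$, so it lies in $K$. The line through $x$ in direction $i$ therefore enters $K$ at a point of $G\cap Q$. Under the unconditioned distribution of the other $n-1$ coordinates, the lines with this property have probability at least $q_i\Pr[Q]$.

Projection along direction $i$ carries $\nu_i\,dS$ to Lebesgue measure on the lines that cross $\partial K$. Also, $\rho_i\ge1/B$ at the crossing point. Therefore

$$\int_{\partial K\cap G\cap Q}\rho\,\nu_i\,dS\ge q_i\Pr[Q]/B.$$

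Summing over $i$ and using ${\Pr}'[K]\ge\Pr[K\cap Q]$ proves the lemma. ∎

### 3.2. Stage I: estimating the distribution

Let $\mu$ be the measure on corners with density $\rho(a)$. Its total mass is at most 1. For a map $w$ from corners to $\mathbb R^{n+1}$, define the matrix

$$C(w)=\int\zeta(a)\,w(a)^{\mathsf T}\,d\mu(a).\tag{5}$$

Stage II uses the examples only to estimate matrices of this form.

**Lemma 4** *Suppose $w$ is computable in polynomial time and $\|w\|\le2R$. Then, with probability at least $1-\delta'$, the matrix $C(w)$ can be estimated to within $\tau$ in Frobenius norm, in time polynomial in $n,B,R,1/\tau$ and $\log(1/\delta')$.*

**Proof:** Given an example $(x,y)$, draw $u$ uniformly from $[0,1]^n$ and put $a=x-su$. Let $\omega=\rho(a)/\rho(x)$ if $a$ is a corner, and $\omega=0$ otherwise. Changing variables from $x$ to $a$ shows that

$$C(w)=\mathbf E\big[\omega\,y\,\Psi(a,u)\,w(a)^{\mathsf T}\big].$$

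When $a$ is a corner, $\rho_i(a_i)$ and $\rho_i(x_i)$ differ by a factor of at most $1+B^2s$. Since $nB^2s\le1/8$,

$$\tfrac12\le\rho(a)/\rho(x)\le2.\tag{6}$$

The random matrix inside the expectation thus has norm $O(n^2R)$.

It remains to approximate $\omega$. A histogram with bins of width $\Delta$, whose bin probabilities are estimated to within $\Delta^2$, approximates $\rho_i$ everywhere to within $(B+1)\Delta$. Since $\rho_i\ge1/B$, the product of these histograms gives $\omega$ with relative error $O(nB^2\Delta)$. We take $\Delta$ to be a sufficiently small inverse polynomial, and apply Hoeffding's inequality to the bins and to the entries of the matrix. ∎

Stage I consists of building these histograms. Each later estimate uses a fresh sample.

### 3.3. Stage II: inferring the equations

For a positive definite $d\times d$ matrix $M$, let

$$\mathcal E_M=\{w\in\mathbb R^d:w^{\mathsf T}Mw\le1\}.$$

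The procedure in Figure 1 repeatedly flattens this ellipsoid along the equations it has found. We analyze it in a general form, since Section 4 uses it again.

```
Input:  d, R, γ, and a rule giving for each M a map w_M into E_M
Output: a positive definite matrix M
1  M ← I/(2R²)
2  repeat
3      Ĉ ← an estimate of C(w_M)
4      if |tr Ĉ| ≤ γ/2 then output M and halt
5      M ← M + (4d/γ²) · Ĉ M Ĉᵀ
```

*Figure 1.* An algorithm for inferring the equations.

**Lemma 5** *Let $R,\Gamma\ge1\ge\gamma>0$. Let $\mu$ have mass at most 1, let $\zeta$ take values of norm at most $\Gamma$ in $\mathbb R^d$, and define $C$ by (5). Let $W$ be a set of vectors of norm at most $R$, each orthogonal to every $\zeta(a)$. Suppose $w_M$ is defined and takes values in $\mathcal E_M$ whenever $W\subseteq\mathcal E_M$.*

*There is a tolerance $\tau=1/\mathrm{poly}(d,R,\Gamma,1/\gamma)$ such that, if every estimate is within $\tau$ in Frobenius norm, then:*

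1. *$W\subseteq\mathcal E_M$ at all times;*
2. *the procedure halts after $O(d\log(2dR\Gamma/\gamma))$ updates;*
3. *its output satisfies $|\operatorname{tr}C(w_M)|\le\gamma$.*

**Proof:** Let $\Lambda=4d/\gamma^2$. Let $N$ be the least positive integer for which

$$2^N>(2R^2L)^d,\qquad\text{where } L=1+N\Lambda(\Gamma+1)^2.$$

Then $N$ is of the order stated in part 2. Put $\tau=(2N\Lambda LR^2)^{-1/2}$.

We first show by induction that $\|M\|\le L$ and $W\subseteq\mathcal E_M$ through the first $N$ updates. Write $C=C(w_M)$. Since $\|M^{1/2}w_M\|\le1$, we have $\|CM^{1/2}\|\le\Gamma$, and so

$$\|\hat CM^{1/2}\|\le\Gamma+\tau\sqrt L\le\Gamma+1.$$

An update therefore raises $\|M\|$ by at most $\Lambda(\Gamma+1)^2$.

If $w\in W$, then $w^{\mathsf T}C=0$. An update therefore raises $w^{\mathsf T}Mw$ by at most $\Lambda R^2\tau^2L=1/(2N)$. This quantity starts at no more than $1/2$, which completes the induction.

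Next, let $P=M^{-1/2}\hat CM^{1/2}$. When an update occurs, $|\operatorname{tr}P|=|\operatorname{tr}\hat C|>\gamma/2$, so $\|P\|_F^2>\gamma^2/(4d)$. The update multiplies $\det M$ by

$$\det(I+\Lambda PP^{\mathsf T})\ge1+\Lambda\|P\|_F^2\ge2.$$

The determinant starts at $(2R^2)^{-d}$ and stays at most $L^d$. Hence there are fewer than $N$ updates, which proves parts 1 and 2. On halting, $|\operatorname{tr}C|\le\gamma/2+\sqrt d\,\tau\le\gamma$. ∎

We apply the procedure with $d=n+1$, $R=\kappa d$, $\Gamma=O(n^2)$ and

$$W=\{(v,1):v\in V,\ \|(v,1)\|\le R\}.$$

Lemma 2 gives the required orthogonality. The learner does not know $W$ and does not need to.

For a matrix $M$, let

$$U_M=\{a\in\mathbb R^n:(v,1)\in\mathcal E_M\text{ for some }v\le a\}.$$

This is a closed up-set. To test whether $a\in U_M$, minimize $(v,1)^{\mathsf T}M(v,1)$ subject to $v\le a$. If the minimum is at most 1, let $w_M(a)=(v,1)$ for the minimizing $v$. Otherwise let $w_M(a)=0$. Since $M\succeq I/(2R^2)$, we have $\|w_M\|\le2R$, so Lemma 4 supplies the estimates.

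Let $U$ be the set $U_M$ for the final matrix $M$.

**Lemma 6** *If all estimates have the required accuracy, then $K\cap[0,1]^n\subseteq U$, and*

$$\min\{\Pr[K],\ \Pr[U\setminus K]\}\le\epsilon_0.$$

**Proof:** If $x\in K\cap[0,1]^n$, the slack bound gives $v\in V$ with $v\le x$ and $\|v\|_\infty\le\kappa$. Then $(v,1)\in W\subseteq\mathcal E_M$, so $x\in U$.

For the second claim, note that $\operatorname{tr}C(w_M)=\int\zeta\cdot w_M\,d\mu$. Apply part 2 of Lemma 2 at each corner in $U$, exchange the integrals, and substitute $a=x-su$. This gives

$$-\operatorname{tr}C(w_M)\ge\beta s^2\int_{\partial K}\int_{[0,1]^n}1[a\text{ is a corner in }U]\;\rho(a)\,k(u)\;\nu(x)\cdot u\;du\,dS(x).$$

The integrand is nonnegative. Let $G=U+s\mathbf 1$. If $x\in G\cap Q$, then $a=x-su$ is a corner in $U$ for every $u$. By (3), (6) and Lemma 3,

$$\gamma\ge\frac{\beta s^2}6\int_{\partial K\cap G\cap Q}\rho\,\|\nu\|_1\,dS\ge\frac{\beta s^2}{6B}\Pr[(G\setminus K)\cap Q]\cdot\Pr[K\cap Q].\tag{7}$$

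The complement of $Q$ has probability at most $2nBs\le\epsilon_0/4$. Shifting an up-set by $s$ in one coordinate removes an interval of length at most $s$ from each line in that direction. Doing this for each coordinate in turn shows that $\Pr[U\setminus G]\le nBs\le\epsilon_0/8$.

Suppose that both $\Pr[K]$ and $\Pr[U\setminus K]$ exceed $\epsilon_0$. Then both probabilities in (7) exceed $\epsilon_0/2$, so $\gamma>\beta s^2\epsilon_0^2/(24B)$. This contradicts the choice of $\gamma$. ∎

### 3.4. Stage III: choosing the hypothesis

The empty hypothesis has error $e_0=\Pr[K]$, and $U$ has error $e_1=\Pr[U\setminus K]$. By Lemma 6, one of these is at most $\epsilon_0$. We estimate

$$\mathbf E[(2y-1)\,1_U(x)]=(1-2\eta_1)e_0-(1-2\eta_0)e_1$$

to within $\epsilon_0$. We output $U$ if the estimate is positive, and the empty set otherwise.

Both coefficients lie in $[\beta,1]$. So if we output $U$, then $\beta e_1\le e_0+\epsilon_0$. If we output the empty set, then $\beta e_0\le e_1+\epsilon_0$. In either case the error of the output is at most $2\epsilon_0/\beta=\epsilon$.

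### 3.5. Putting the stages together

The algorithm makes polynomially many estimates, each with inverse-polynomial tolerance. Dividing the failure probability $\delta$ among them, we obtain:

**Theorem 1** *Let $f$ be the concept of an unknown read-once linear system with slack at most $\kappa$. Let examples be drawn from an unknown $B$-smooth product distribution, with misclassification rates at most $(1-\beta)/2$. Then the algorithm above outputs, with probability at least $1-\delta$, a hypothesis with error at most $\epsilon$. Its sample size, its running time and the time to evaluate the hypothesis are polynomial in $n$, $\kappa$, $B$, $1/\beta$, $1/\epsilon$ and $\log(1/\delta)$.*

**Corollary 1** *Under the same assumptions on the examples, the following concepts are learnable in polynomial time. In each case the structure and the threshold $\theta$ are unknown. In parts 2–4 the variables are the weights of the $n$ edges, and $0\le\theta\le n$.*

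1. *A min-sum network of polynomial range has output at least $\theta$.*
2. *The distance between two terminals of a directed graph is at least $\theta$.*
3. *The longest path between two terminals of a directed acyclic graph has length at most $\theta$.*
4. *The cheapest perfect matching, in a bipartite graph that has one, costs at least $\theta$.*

**Proof:** Part 1 follows from (2).

For part 2, use the inequality $z_j-z_i\le x_{ij}$ for each edge $(i,j)$, with $z$ fixed to 0 and $\theta$ at the two terminals. Summing along a path shows that solvability implies distance at least $\theta$. Conversely, the distances from the first terminal, truncated at $\theta$, form a solution with slack at most $n+1$.

For part 3, replace each $x_i$ by $1-x_i$ and take $\lambda_{i0}=-1$ in (1). The resulting network computes the negative of the longest path length. An edge on no path between the terminals is given a separate, unused gate.

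For part 4, duality says that the cost is at least $\theta$ exactly when $z_i+z_j\le x_{ij}$ has a solution with $\sum_i z_i=\theta$. We use this equation to eliminate one unknown. By total unimodularity, some optimal dual solution has entries of absolute value at most $n$. Lowering one entry until the sum is $\theta$ leaves slack $O(n)$. ∎

Part 1 includes thresholds on the optimal cost of an unknown finite-horizon Markov decision process with a separate random cost for each time, state and action. There the $\lambda_{ij}$ are the transition probabilities.

## 4. Learning optimal values on perturbed distributions

Independence was used twice above: to simulate sampling from small cubes, and in Lemma 3. Neither use is needed if the inputs are visibly perturbed and the label reflects the optimal value. Let

$$T(x)=\max\{c\cdot z:Az+b\le x\},$$

with $A$, $b$ and $c$ unknown. We call this program *$\kappa$-bounded* if, for each $x\in[0,1]^n$, we have $|T(x)|\le\kappa$ and some optimal solution has all slacks at most $\kappa$.

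A *$\sigma$-perturbed example* is a triple $(a^\circ,x,y)$. The point $a^\circ$ comes from an arbitrary unknown distribution on $[0,1-\sigma]^n$, and $x$ is uniform on $a^\circ+[0,\sigma]^n$. The label is any random variable with $|y|\le\kappa$ and $\mathbf E[y\mid a^\circ,x]=T(x)$.

**Theorem 2** *Given $\sigma$-perturbed examples of a $\kappa$-bounded read-once program, one can find, with probability at least $1-\delta$, a hypothesis $h$ with $\mathbf E|h(x)-T(x)|\le\epsilon$. The time to find and to evaluate $h$ is polynomial in $n$, $\kappa$, $1/\sigma$, $1/\epsilon$ and $\log(1/\delta)$.*

**Proof:** We now set

$$d=n+2,\quad R=\kappa d,\quad\gamma=\epsilon/8,\quad J=\lceil24Rn/\epsilon\rceil,\quad s=\sigma/J.$$

Divide $a^\circ+[0,\sigma]^n$ into cubes of side $s$. Write $x=a+su$, where $a$ is the lowest vertex of the small cube containing $x$. Then $u$ is uniform on $[0,1]^n$ and independent of $a$. Let $\mu$ be the distribution of $a$.

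The distributions of $a$ and $a+s\mathbf 1$ are within $n/J$ in total variation. So for any nondecreasing $g$ with $|g|\le2R$ on $[0,1]^n$,

$$\mathbf E|g(x)-g(a)|\le\mathbf E[g(a+s\mathbf 1)-g(a)]\le4Rn/J\le\epsilon/6.\tag{8}$$

By duality, $T(x)=\min\{\pi\cdot(x-b):\pi\ge0,\ A^{\mathsf T}\pi=c\}$. Thus $T$ is nondecreasing, continuous and piecewise linear. Almost everywhere its gradient is an optimal dual solution $\pi(x)$. Define $\zeta(a)\in\mathbb R^d$ by

$$\zeta(a)\cdot(v,t,1)=\int k(u)\big(\pi(x)\cdot(v-x)+T(x)-t\big)\,du.\tag{9}$$

Integrating by parts and using (4), the right side equals

$$\mathbf E\big[\,y\,\Psi(a,u)\cdot(v,1)/s+(y-t)\,k(u)\ \big|\ a\,\big].$$

Hence $\zeta$ is polynomially bounded, and the matrices (5) can be estimated by sample averages.

Let $W$ be the set of vectors $(Az+b,\ c\cdot z,\ 1)$ of norm at most $R$. For these vectors the integrand of (9) vanishes, since $\pi\cdot Az=c\cdot z$ and $\pi\cdot(x-b)=T(x)$.

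Suppose $W\subseteq\mathcal E_M$. Let $h_M(a)$ be the largest integer multiple of $\gamma$ for which $\mathcal E_M$ contains a point $(v,t,1)$ with $v\le a$ and $t\ge h_M(a)$. Let $w_M(a)$ be the point of this kind that minimizes $w^{\mathsf T}Mw$. Both are found by binary search over quadratic programs.

The function $h_M$ is nondecreasing. An optimal solution at $a$ gives a point of $W$, so $h_M>T-\gamma$ on $[0,1]^n$. Together with $M\succeq I/(2R^2)$, this gives $|h_M|\le2R$ there.

Run the procedure of Figure 1, and let $h=h_M$ for its output $M$. Since $\pi\ge0$ and $v\le a\le x\le a+s\mathbf 1$, equation (9) gives

$$\zeta(a)\cdot w_M(a)\le\bar k\,\big(T(a+s\mathbf 1)-h(a)\big).$$

By Lemma 5, $\mathbf E[h(a)-T(a+s\mathbf 1)]\le4\gamma/3$. Using $h>T-\gamma$ and (8),

$$\mathbf E|h(a)-T(a)|\le\mathbf E[h(a)-T(a)]+2\gamma\le\epsilon/6+4\gamma.$$

Two more applications of (8), to $h$ and to $T$, give $\mathbf E|h(x)-T(x)|\le\epsilon/2+4\gamma=\epsilon$. ∎

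We now apply this to Boolean functions. Let $\Phi$ be a circuit of AND and OR gates over the literals of $m$ Boolean variables, in which every gate feeds the output. Define *proof size* to be 1 at a literal, one plus the maximum over the inputs at an OR gate, and one plus the sum over the inputs at an AND gate. Suppose that $\Phi$ has at most $L$ wires and proof size at most $L$. Formulas, decision trees and branching programs all have such circuits with $L$ polynomial in their size, however often they read each variable.

The *noisy evaluation* of $\Phi$ is defined as follows. A true literal has value 0 and a false literal has value $1/2$. An AND gate adds its inputs, and an OR gate takes their minimum. An independent perturbation, uniform on $[0,1/(8L)]$, is added at each literal, at each AND gate, and on each wire entering an OR gate. If the output value is $T$, the label is 1 with probability $T/L$. The learner sees the Boolean input, the vector of perturbations and this one bit. It is not told where in the circuit the internal perturbations act.

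**Corollary 2** *For any distribution on $\{0,1\}^m$, noisy evaluations of such a circuit $\Phi$ suffice to find, with probability at least $1-\delta$, a randomized predictor for $\Phi$ with error at most $\epsilon$. The time is polynomial in $m$, $L$, $1/\epsilon$ and $\log(1/\delta)$.*

**Proof:** The noisy evaluation is a min-sum network of range $L$, in which each literal is a gate with one branch. By (2), its output is the value of a $2L$-bounded read-once program. After multiplying the label by $L$, we have $\sigma$-perturbed examples with $\sigma=1/(8L)$.

By induction over the gates, $T\le1/8$ when $\Phi$ is true, and $T\ge1/2$ when $\Phi$ is false. Apply Theorem 2 with accuracy $\epsilon/6$. On a new input, draw fresh perturbations and predict "true" if $h<1/3$. A mistake requires $|h-T|\ge1/6$, which has probability at most $\epsilon$ by Markov's inequality. ∎

The perturbations cannot be omitted. Without them, the OR of $\Phi$ with the conjunction of a literal and its negation has value exactly 0 or $1/2$. Its labels can be simulated from ordinary examples of $\Phi$, so the hardness result of Kearns and Valiant (1994) applies.

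## 5. Limits of the method

Dachman-Soled et al. (2009) show that monotone Boolean formulas are not learnable in polynomial time on the uniform distribution, assuming that factoring $\ell$-bit Blum integers is $2^{\ell^{\Omega(1)}}$-hard. We use only this conclusion. Like their constructions, the second reduction below confines a hard function to one slice of the cube.

**Theorem 3** *Suppose monotone Boolean formulas are not learnable in polynomial time on the uniform distribution. Then thresholds of min-sum networks of polynomial range are not learnable in polynomial time after either of the following changes:*

1. *the lower bound $\rho_i\ge1/B$ is removed from the definition of smoothness;*
2. *a gate in (1) may take a maximum instead of a minimum, even if the distribution is uniform.*

**Proof:** Let $\Phi$ be a monotone formula on $m$ variables, and let $(\alpha,\Phi(\alpha))$ be a uniform example. We pad the networks below with unused gates, so that the number of variables is known.

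For part 1, use the noisy evaluation of $\Phi$ with positive literals only. Give the perturbations a symmetric triangular density on $[0,1/(8L)]$. The variables of the network are independent, and their densities have polynomial upper bounds and Lipschitz constants. The concept $T\ge1/3$ equals $1-\Phi(\alpha)$, so learning it would learn $\Phi$.

For part 2, let $\Theta_j$ be a fixed monotone circuit of polynomial size that tests whether at least $j$ inputs are 1. Define signals $S_i=P(x_i-1/2)$ for $i\le m$, with $P$ chosen below. Evaluate monotone circuits on these signals with AND as minimum and OR as maximum. For $0<j<m$, consider the concept

$$\max\big\{\Theta_{j+1}(S)+3H,\ \min\{\Theta_j(S)-3H,\ \Phi(S)\}\big\}\ge0,$$

where $H$ is a known polynomial bound on the depth. Every further branch carries its own variable. These variables raise each of the three displayed terms by an amount in $[0,H]$.

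Given $\alpha$, draw $x$ uniformly subject to the condition that, for $i\le m$, $x_i\ge1/2$ exactly when $\alpha_i=1$. We claim that the label of $x$ can be computed. The first two terms are known exactly. If every $|S_i|>H$, the sign of the third is given by $\Phi(\alpha)$.

Suppose instead that some $|S_i|\le H$. If at least $j+1$ signals are at least $-3H$, the first term is nonnegative. Otherwise fewer than $j$ signals exceed $H$, so the second term is negative. In both cases the third term does not affect the label, which proves the claim.

If $\alpha$ has exactly $j$ ones and every $|S_i|>4H$, the label equals $\Phi(\alpha)$. The condition on the signals fails with probability at most $8mH/P$, which is $\epsilon/3$ for $P=24mH/\epsilon$. So we can predict $\Phi$ by learning each of these concepts to error $\epsilon/(3m)$ and using the one indexed by the number of ones in $\alpha$. The all-zeros and all-ones inputs are handled by memorization. ∎

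Finally, we return to Schapire's question about formulas that are not read-once, in its original setting. His algorithm, like ours, only estimates expectations, and so is a statistical query algorithm in the sense of Kearns (1998).

We use the following result of Blum et al. (1994). Suppose a class contains $N\ge16$ functions with values $\pm1$ whose pairwise correlations are at most $N^{-3}$ in absolute value. Then learning it to error $1/4$ with tolerance at least $N^{-1/3}$ requires at least $N^{1/3}/2$ queries.

**Theorem 4** *Consider formulas over $\{\mathrm{AND},\mathrm{OR},\mathrm{NOT}\}$ on $n$ variables in which each variable occurs at most five times. Any statistical query algorithm that learns them to error $1/4$ on the uniform distribution makes $n^{\Omega(\sqrt{\log n})}$ queries or uses tolerance $n^{-\Omega(\sqrt{\log n})}$.*

**Proof:** Let $n$ be large, and let $m$ be the largest power of two with $m^2\le(\log_2n)/8$. A *gadget* consists of $m$ groups of $m$ variables each. Let $C$ say that the variables within each group are all equal. This formula reads each variable twice.

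The standard formula for the parity of $m$ bits reads each bit $m$ times. Replace the occurrences of the $i$th bit by the distinct variables of group $i$, and call the resulting read-once formula $F$.

Take $r=\lfloor n^{1/4}\rfloor$ disjoint gadgets, and define

$$g_j=(C_j\vee g_{j+1})\wedge(\neg C_j\vee F_j),\qquad g_{r+1}=0.$$

Then $g_1$ reads each of its variables five times. It outputs $F_j$ for the first $j$ at which $C_j$ holds. There is no such $j$ with probability at most $\xi=(1-n^{-1/8})^r$.

Let $g'$ be any Boolean function that shares fewer than $m$ variables with $g_1$. For each $j$, some group of gadget $j$ contains no variable of $g'$. Complementing that group preserves $g'$ and every $C_i$, and it reverses $F_j$ whenever $C_j$ holds. So the inputs on which gadget $j$ decides the output contribute zero to the correlation of $g_1$ and $g'$. That correlation is therefore at most $\xi$ in absolute value.

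Choose a prime $q\in[\sqrt n/2,\sqrt n]$ and identify $q^2$ of the variables with $\mathbb F_q^2$. As in Nisan and Wigderson (1994), the graphs of the polynomials of degree less than $m$ are $q^m$ sets of size $q\ge rm^2$, any two of which share fewer than $m$ points. Place a copy of $g_1$ on each. We obtain $N=q^m=n^{\Omega(\sqrt{\log n})}$ formulas with pairwise correlations at most $\xi\le N^{-3}$. ∎

## 6. Conclusion and open problems

We have shown that read-once linear systems with polynomially bounded slack can be learned on smooth product distributions, whatever the shape of the underlying network. The algorithm finds the equations of the system by correlating the label with the solutions proposed by its own hypothesis.

The main question we leave open is the Boolean one. Can connectivity between two terminals of an unknown graph be learned from random edge states and the connectivity bit alone? For series-parallel graphs this is Schapire's theorem. Theorem 3 rules out a Boolean version for all linear systems, but its proof does not apply to graphs.

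Can Theorem 1 be extended to undirected shortest paths or to maximum flows, where a variable occurs in two inequalities? Is the polynomial dependence on the slack necessary? When can the network itself be recovered? Finally, we do not know what happens to Theorem 4 for formulas that read each variable two, three or four times.
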